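\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ci}{C_{\mathrm{in}}}
\newcommand{\Co}{C_{\mathrm{out}}}
\newcommand{\B}{\mathcal{B}}
\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}

\begin{document}

\title{Erasures Before or After the Filter: Comparing the Capacities of the Input- and Output-Erasure Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Erasures known only to the receiver may strike a Gaussian channel before or after its finite impulse response (FIR) filter. The two placements are known to give the same rate with independent and identically distributed (i.i.d.) inputs. This paper compares their capacities. For every FIR filter, every power and every stationary erasure process of rate $q$, it is shown that $(1-q)\Co\le\Ci\le\Co$. The cases of equality on the right are characterized, and the factor $1-q$ is best possible for every ergodic erasure process. For i.i.d. erasures, moving them from the output to the input costs a bounded factor in power, uniformly over filters and powers. The factor obtained is less than $4/(1-q)$ and tends to one as $q\to0$, while no factor below $1/(1-q)$ suffices. The ordering extends to any channel matrix with equal erasure probabilities, but for matrix channels it can fail when erasures are replaced by identically distributed fading gains. The results are applied to a linear cellular uplink with cooperating terminals.
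\end{abstract}

\section{Introduction}

Erasures model symbols that are lost to impulsive noise, shadowing or equipment failure. In a memoryless channel it is immaterial where the loss occurs. In a channel with memory, an erased output removes one observation of several symbols, whereas an erased input removes one symbol from several observations.

The output-erasure Gaussian channel was studied by Tulino et al.\ \cite{TVCS} with random matrix methods, and the approach was carried over to general fading in \cite{TCSV}. Precoding for estimation under output erasures is treated in \cite{OYO}. The removal of transmit or receive antennas from unitarily invariant channels is treated in \cite{CMF}.

Somekh et al.\ \cite{SSPS} introduced the input-erasure channel. They proved that the two channels have the same rate when the inputs are i.i.d., and expressed this rate as a series for two-tap filters. They left the optimization of the input open.

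In this paper we ask whether the equivalence survives that optimization and, if it does not, which placement is better and by how much. Classical reciprocity \cite{Tel} does not decide the matter, because it requires the transmitter to know the channel. The closest result we know is Bourin's inequality $\det Q_S\det T_S\le\det(QT)_S$ for principal submatrices of a monotone pair of positive matrices \cite{Bou}. It compares the two channels at high signal-to-noise ratio (SNR) under a common input spectrum that increases with the filter gain, but it does not compare their capacities.

We show that, for stationary erasures, input erasures are never better. Ordinary waterfilling on the output-erasure channel already does at least as well as the best input of the input-erasure channel. We then find the worst ratio of the two capacities for ergodic erasures. For i.i.d. erasures we determine the worst loss in power to within a factor of four. These comparisons hold at every SNR and do not require computing either capacity. An example with a matrix channel shows that the ordering can reverse when the gains are not of on--off type.

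Finally, we return to the cellular model of \cite{SSPS}. With i.i.d. erasures and an inter-cell gain strictly between zero and one, cooperation among terminals has a lasting high-SNR benefit under base-station outages, but not under shadowing.

\section{Channel Model}

Let $h_0,\dots,h_L$ be a nonzero impulse response, and let $T(f)=|\sum_m h_me^{-j2\pi mf}|^2$. The input- and output-erasure channels are
\begin{align}
y_n&=\sum_{m=0}^Lh_me_{n-m}x_{n-m}+z_n,\\
y_n&=e_n\Big(\sum_{m=0}^Lh_mx_{n-m}+z_n\Big),
\end{align}
with i.i.d. noise $z_n\sim\mathcal{CN}(0,1)$ and average input power at most $P>0$. The process $e_n\in\{0,1\}$ is stationary, independent of the inputs and the noise, and known only to the receiver. We write $q=\Pr(e_n=0)\in(0,1)$ and $p=1-q$. Logarithms are natural.

For a random matrix $M$, define
\begin{equation}
c(M,\rho)=\max_{Q\succeq0,\ \tr Q\le\rho}\E\log\det(I+MQM^\dagger).
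\end{equation}
Let $H_N$ be the $(N+L)\times N$ convolution matrix and let $E_N=\diag(e_1,\dots,e_N)$. As in \cite{SSPS}, the capacities are
\begin{equation}
\begin{aligned}
\Ci(P)&=\lim_{N\to\infty}\tfrac1N\,c(H_NE_N,NP),\\
\Co(P)&=\lim_{N\to\infty}\tfrac1N\,c(E_{N+L}H_N,NP).
\end{aligned}
\end{equation}
The limits exist by superadditivity, since blocks separated by $L$ zeros do not interfere. They have their usual operational meaning when the erasures are ergodic. The erasure-free capacity is denoted by $C_0(P)$.

It is convenient to replace $H_N$ by the $N\times N$ circulant matrix of the filter, padded with zero rows. This changes only $L$ columns. By interlacing of singular values, each log-determinant then changes by at most $L\log(1+NP\|h\|_1^2)=o(N)$. Circulant matrices are normal, and their unitary polar factors do not affect $c$. Hence
\begin{equation}\label{circ}
\begin{aligned}
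\Ci(P)&=\lim_{N\to\infty}\tfrac1N\,c(T_N^{1/2}E_N,NP),\\
\Co(P)&=\lim_{N\to\infty}\tfrac1N\,c(E_NT_N^{1/2},NP),
\end{aligned}
\end{equation}
where $T_N$ is circulant with eigenvalues $T(k/N)$.

\section{Capacity Analysis}

\subsection{Arbitrary FIR Filter}

Let $\Psi(f)=(\nu-1/T(f))_+$, with $\int_0^1\Psi=P$, be the erasure-free waterfilling spectrum. Write $\hat\Psi_k$ and $\hat T_k$ for Fourier coefficients, and put $\pi_k=\Pr(e_0=1,e_k=0)$.

\begin{prop}\label{order}
For every FIR filter and every stationary erasure process,
\begin{equation}\label{gap}
\Co(P)-\Ci(P)\ \ge\ \frac1{\nu^2}\sum_{k\in\mathbb Z}|\hat\Psi_k|^2\pi_k\ \ge\ 0.
\end{equation}
The capacities are equal if and only if $\pi_k=0$ at every lag $k$ with $\hat T_k\ne0$.
\end{prop}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

For i.i.d. erasures the lower bound in \eqref{gap} is $pq\,\nu^{-2}\int_0^1(\Psi-P)^2df$. The capacities then differ at every SNR, unless the filter has a single nonzero tap.

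The proof uses only the spectrum $\Psi$ on the output-erasure side, and $\Psi$ does not depend on the erasure statistics. On the input-erasure side, the transmitter could even be told the erasure pattern, provided that the surviving symbols still have average power at most $P$.

The next result limits the loss in rate.

\begin{prop}\label{ratio}
For every FIR filter and every stationary erasure process,
\begin{equation}\label{chain}
p\,C_0(pP)\le\Ci(P)\le\Co(P)\le C_0(pP).
\end{equation}
In particular, $\Ci\ge(1-q)\Co$. For each ergodic erasure process, the infimum of $\Ci/\Co$ over filters and powers equals $1-q$.
\end{prop}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

The infimum is approached by narrowband filters at low SNR. There the filter adds many inputs coherently, so erasing inputs scales the received power by $p^2$. Erasing outputs scales the observed power only by $p$.

At high SNR a ratio of capacities says little, and the loss is better measured in power.

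\begin{prop}\label{snr}
For i.i.d. erasures, every FIR filter and every $P$,
\begin{equation}\label{kappa}
\Co(P)\le\Ci\big(\kappa(q)P\big),\qquad
\kappa(q)=\frac{(1+q)^{1+q}}{q^q\,(1-q)}.
\end{equation}
Here $\kappa(q)<4/(1-q)$, and $\kappa(q)\to1$ as $q\to0$. No factor smaller than $1/(1-q)$ is valid for all filters and powers.
\end{prop}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

The proof moves the spectral shaping continuously from one side of the erasures to the other. At each step it bounds the signal that the erasures scatter out of the band being moved, and compensates by a small increase in power.

\subsection{Two-Tap Filter ($L=1$)}

Let $h_0=1$ and $h_1=\alpha\in(0,1)$, and let the erasures be i.i.d. Denote by $R_{\mathrm{2tap}}$ the common rate of the two channels with i.i.d. inputs \cite{SSPS}. Define
\begin{gather}
D(\alpha)=q^2\sum_{n=1}^\infty p^n\log\frac{1-\alpha^{2(n+1)}}{1-\alpha^2},\\
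\delta=\sup_{0<\gamma<1}\Big[D(\gamma)-D(\alpha)-p\log\Big(1+\frac{(\gamma-\alpha)^2}{1-\alpha^2}\Big)\Big].\label{delta}
\end{gather}

\begin{prop}\label{twotap}
For every $P$,
\begin{equation}\label{sand}
0\le\Ci(P)-R_{\mathrm{2tap}}\le p\log\Big(1+\frac1{(1-\alpha^2)P}\Big),
\end{equation}
whereas $\liminf_{P\to\infty}[\Co(P)-\Ci(P)]\ge\delta>0$.
\end{prop}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

Thus the high-SNR power offset of the i.i.d. rate in \cite{SSPS} is also that of the input-erasure capacity. It is not that of the output-erasure capacity, because there the transmitter can reshape the filter before the erasures act.

\subsection{Gains Other Than Erasures}

Appendices A and B prove a statement about general matrices. If $H$ is any matrix and $E$ is a random diagonal $0$--$1$ matrix with $\E E=pI$, then
\begin{equation}\label{matrix}
p\,c(EH^\dagger,\rho)\le c(HE,\rho)\le c(EH^\dagger,\rho).
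\end{equation}
Losing transmit antennas is therefore at least as harmful as losing the same antennas on the reverse link. One might expect this to hold for any fading, but it does not.

\begin{prop}\label{counter}
There are a square matrix $H$, a power $\rho$, and a random diagonal matrix $A$ with identically distributed, nonnegative, finitely valued entries, such that $c(HA,\rho)>c(AH^\dagger,\rho)$.
\end{prop}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

The gains in this example are dependent and $H$ is not Toeplitz. It does not settle the case of stationary fading with an FIR filter.

\section{Numerical Results}

The table gives the bounds of Proposition \ref{snr}, in dB, on the worst-case power loss with i.i.d. erasures.
\begin{center}
\begin{tabular}{c|ccccc}
$q$&0.01&0.1&0.2&0.5&0.9\\\hline
lower bound&0.04&0.46&0.97&3.01&10.00\\
upper bound&0.29&1.91&3.32&7.16&15.71
\end{tabular}
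\end{center}

For the two-tap filter with $\alpha^2=0.5$ and $q=0.5$, we have $D(\alpha)\approx0.126$. The choice $\gamma^2=0.9$ gives $D(\gamma)\approx0.229$, and the bracket in \eqref{delta} is about $0.047$ nats. This corresponds to a high-SNR advantage of more than $0.4$ dB for output erasures.

\section{Application to Cellular Communications}

In the soft-handoff uplink \cite{SZS}, cells lie on a line. Each terminal reaches its own base station with gain $1$ and the next one with gain $\alpha\in(0,1)$. All received signals are decoded jointly.

Shadowing of a terminal is an input erasure \cite{SSPS}, and an outage of a base station is an output erasure. Suppose that the events in question have probability $q$, are independent across cells and ergodic in time, and are unknown to the terminals.

Without terminal cooperation, both impairments give the per-cell rate $R_{\mathrm{2tap}}$. If the terminals encode jointly, with average power $P$ per terminal, the per-cell capacities become $\Ci$ and $\Co$. Propositions \ref{order}, \ref{ratio} and \ref{twotap} then give the following.

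\begin{cor}
With cooperating terminals, the per-cell capacity under shadowing is strictly smaller than that under outages, and at least $1-q$ times as large. As $P\to\infty$, the gain from cooperation is $O(1/P)$ under shadowing and at least $\delta-o(1)$ under outages.
\end{cor}

\section{Concluding Remarks}

The equivalence of input and output erasures ends once the input is optimized. For stationary erasures, placing them before an FIR filter never helps, and it costs at most a fraction $q$ of the capacity. For i.i.d. erasures it also costs at most the factor $\kappa(q)$ in power. Two questions are left open: the smallest valid factor in \eqref{kappa}, and whether the ordering holds for general stationary fading with an FIR filter.

\section*{Appendix}

In Appendices A and B, $H$ is any nonzero matrix, $T=H^\dagger H$, and $E$ is a random diagonal $0$--$1$ matrix with $\E E=pI$. The limits follow by taking $H=T_N^{1/2}$ and $\rho=NP$ in \eqref{circ}.

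Let $S$ be the set of surviving indices. We write $M_S$ for a principal submatrix and $M_S^{-1}$ for its inverse. Note that $\E\tr M_S=p\tr M$ for deterministic $M$. For concave $g$ and Hermitian $M$, Jensen's inequality in an eigenbasis of $M_S$ gives
\begin{equation}\label{jensen}
\tr g(M_S)\ge\tr\,[g(M)]_S.
\end{equation}

\subsection*{A. Proof of Proposition \ref{order}}

Let $Q_w=(\nu I-T^{-1})_+$ have trace $\rho$, with $Q_w=0$ on the kernel of $T$. Put $U=\max(I,\nu T)$, defined spectrally, and $J=U^{-1}$. Then $Q_w=\nu(I-J)$.

The covariance $Q'=(\nu I-(HH^\dagger)^{-1})_+$ also has trace $\rho$, and it satisfies $H^\dagger Q'H=U-I$. Hence
\begin{equation}\label{wf}
c(EH^\dagger,\rho)\ge\E\log\det U_S.
\end{equation}

Now let $Q\succeq0$ have $\tr Q\le\rho$. Using $T\preceq U/\nu$ and $\log\det M\le\tr(M-I)$, we get
\begin{multline}\label{dual}
\log\det(I+Q_ST_S)\\
\le\log\det U_S+\log\det(U_S^{-1}+Q_S/\nu)\\
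\le\log\det U_S+\tr(U_S^{-1}+Q_S/\nu-I).
\end{multline}
Let $\bar S$ be the complement of $S$. Since $J\preceq I$, the block inversion formula gives
\[
U_S^{-1}=J_S-J_{S\bar S}J_{\bar S}^{-1}J_{\bar SS}\preceq J_S-J_{S\bar S}J_{\bar SS}.
\]
Moreover,
\[
\E\tr(J+Q/\nu-I)_S=\frac p\nu(\tr Q-\rho)\le0.
\]
Taking expectations in \eqref{dual} and using \eqref{wf}, we obtain
\begin{multline}\label{finite}
c(EH^\dagger,\rho)-c(HE,\rho)\\
\ge\frac1{\nu^2}\sum_{i,l}|[Q_w]_{il}|^2\Pr(e_i=1,e_l=0).
\end{multline}

In the circulant model the water levels converge. The entries of $Q_w$ at lag $k$ converge to $\hat\Psi_k$, by convergence of Riemann sums. Divide \eqref{finite} by $N$, keep finitely many lags, let $N\to\infty$, and then include all lags. This proves \eqref{gap}.

For the equality case, stationarity shows that $\pi_k=0$ exactly when $e_k=e_0$ almost surely. Such lags form a subgroup $d\mathbb Z$, possibly with $d=0$.

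Suppose that the capacities are equal. By \eqref{gap}, $\hat\Psi_k=0$ outside $d\mathbb Z$. Thus $\Psi(f+\theta)=\Psi(f)$ whenever $d\theta\in\mathbb Z$. On the nonempty open set where $\Psi>0$ we have $T=1/(\nu-\Psi)$, so $T(f+\theta)=T(f)$ there. Since $T$ is a trigonometric polynomial, this holds everywhere. Hence $\hat T_k=0$ outside $d\mathbb Z$.

Conversely, suppose that $\hat T_k=0$ outside $d\mathbb Z$. If $d=0$, then $T_N$ is scalar. If $d\ge1$, then $T_N$ commutes with $E_N$ whenever $d$ divides $N$. In both cases the limits in \eqref{circ} coincide.

\subsection*{B. Proof of Proposition \ref{ratio}}

Concavity of $\log\det$ and reciprocity for a fixed channel give
\begin{align*}
c(EH^\dagger,\rho)&=\max_{\tr Q\le\rho}\E\log\det(I+Q^{1/2}HEH^\dagger Q^{1/2})\\
&\le c(H^\dagger,p\rho)=c(H,p\rho).
\end{align*}
Together with \eqref{finite}, this gives the last two inequalities of \eqref{chain}. It remains to prove $c(HE,\rho)\ge p\,c(H,p\rho)$.

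Let $pQ$ be the waterfilling covariance of $H$ at power $p\rho$. Then $Q$ commutes with $T$. With $G=(QT)^{1/2}$, we have $c(H,p\rho)=\tr\log(I+pG^2)$.

Put $\phi(x)=\log(1+x^2)$. Weyl's majorant theorem \cite[Ch.~II]{Bha} states that $\sum\phi(|\lambda_i|)\le\sum\phi(s_i)$ for the eigenvalues and singular values of a square matrix, whenever $\phi(e^t)$ is convex and increasing. The nonzero eigenvalues of $T^{1/2}EQ^{1/2}$ are those of $G_S$. Therefore
\begin{equation}\label{weyl}
c(HE,\rho)\ge\E\tr\phi(G_S).
\end{equation}

The function $\phi$ is convex on $[0,1]$ and concave on $[1,\infty)$. Let $\chi=\phi$ on $[0,1]$, and let $\chi(x)=\log2+x-1$ for $x\ge1$. Define
\[
g_1(x)=p\,\chi(x/\sqrt p),\qquad g_2(x)=(\phi-\chi)(\sqrt p\,x).
\]
Then $g_1$ is convex, $g_2$ is concave, and both vanish at zero. Also,
\[
(g_1+g_2)'(x)=\begin{cases}
2x/(1+x^2/p),&x\le\sqrt p,\\
\sqrt p,&\sqrt p\le x\le1/\sqrt p,\\
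2px/(1+px^2),&x\ge1/\sqrt p.
\end{cases}
\]
In each range this is at most $\phi'(x)=2x/(1+x^2)$. Hence $g_1+g_2\le\phi$.

The matrix $G_S$ has the same nonzero eigenvalues as $G^{1/2}EG^{1/2}$, whose mean is $pG$. Convexity of $\tr g_1$ gives $\E\tr g_1(G_S)\ge\tr g_1(pG)$. Inequality \eqref{jensen} gives $\E\tr g_2(G_S)\ge p\tr g_2(G)$. Finally,
\[
g_1(px)+p\,g_2(x)=p\log(1+px^2).
\]
Substituting in \eqref{weyl} proves \eqref{chain} and \eqref{matrix}.

For sharpness, take $h_0=\dots=h_L=1$. Bound $\log\det(I+M)$ by $\tr M$, and bound the largest eigenvalue of $\E[E_NH_N^\dagger H_NE_N]$ by its largest row sum. This gives
\[
\Ci(P)\le P\,\E(e_0+\dots+e_L)^2.
\]
By \eqref{wf} and \eqref{jensen}, $\Co(P)\ge pC_0(P)$. Also $C_0(P)/P\to\max T=(L+1)^2$ as $P\to0$. So, for any $\kappa>0$,
\begin{equation}\label{sharp}
\limsup_{P\to0}\frac{\Ci(\kappa P)}{\Co(P)}\le\frac\kappa p\,\E\Big(\frac{e_0+\dots+e_L}{L+1}\Big)^2.
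\end{equation}
For ergodic erasures, the right side tends to $\kappa p$ as $L\to\infty$. Taking $\kappa=1$ completes the proof.

\subsection*{C. Proof of Proposition \ref{snr}}

We work in the Fourier basis, in which circulant matrices are diagonal. For nonnegative $T=\diag(t_k)$ and $Q=\diag(s_k)$, put $M=T^{1/2}EQ^{1/2}$ and
\[
F(T,Q)=\E\log\det(I+MM^\dagger).
\]
The logarithmic derivatives of $F$ are
\begin{align*}
\xi_k&=t_k\,\partial F/\partial t_k=\E[I-(I+MM^\dagger)^{-1}]_{kk},\\
\zeta_k&=s_k\,\partial F/\partial s_k=\E[I-(I+M^\dagger M)^{-1}]_{kk}.
\end{align*}
They have a common sum $w=\sum_k\xi_k=\sum_k\zeta_k$. Sums over a set of frequencies $\B$ are written $\xi_\B$ and $\zeta_\B$.

\begin{lem}\label{leak}
Let the erasures be i.i.d. Suppose that $s_k=s>0$ for all $k\in\B$, and let $m=\tr Q/N$. Then
\[
\xi_\B-\zeta_\B\le\frac{qm}{ps+qm}\,w.
\]
\end{lem}

\begin{IEEEproof}
By continuity, we may start with $T\succ0$. The identity
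\[
1-\xi_k=t_k^{-1}\,\E[(T^{-1}+EQE)^{-1}]_{kk}
\]
shows that $\xi_k$ is nonincreasing in $t_l$ for $l\ne k$. Since $M^\dagger M$ increases with $T$, both $\zeta_k$ and $w$ are nondecreasing in every $t_l$. It therefore suffices to prove the lemma after setting $t_l=0$ outside $\B$. Then $\xi_\B=w$.

Let $X$ and $W$ be the $\B\times\B$ blocks of $E$ and $EQE$. Let $V=\diag(1/t_k)_{k\in\B}$ and $\Omega=(V+W)^{-1}$. In the time domain $Q$ has constant diagonal $m$, so independence gives $\E[EQE]=p^2Q+pqmI$. Hence
\[
\E X=pI,\qquad\E W=\omega I,\qquad\omega=p^2s+pqm.
\]
Put $\Gamma=(V+\omega I)^{-1}$. By operator convexity of the inverse,
\[
w=\E\tr(I-V\Omega)\le\tr(I-V\Gamma)=\omega\tr\Gamma.
\]
Next, $I-(I+M^\dagger M)^{-1}=M^\dagger(I+MM^\dagger)^{-1}M$, which gives $\zeta_\B=s\,\E\tr(X\Omega X)$. Completing the square,
\[
X\Omega X\succeq p(X\Gamma+\Gamma X)-p^2\Gamma\Omega^{-1}\Gamma.
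\]
Since $\E\Omega^{-1}=\Gamma^{-1}$, taking expectations yields
\[
\zeta_\B\ge p^2s\tr\Gamma\ge\frac{p^2s}{\omega}\,w.
\]
This is the assertion.
\end{IEEEproof}

By concavity and the cyclic invariance of i.i.d. erasures, $c(E_NT_N^{1/2},NP)$ is attained by a circulant covariance $Q'$. Put
\[
s_0=qP,\qquad\bar m=(1+q)P,\qquad\Sigma=Q'+s_0I.
\]
Then $\Sigma\succeq s_0I$ and $\tr\Sigma\le N\bar m$. For $s\ge s_0$, let $\Sigma_s=\min(\Sigma,sI)$ and define
\begin{gather*}
\lambda(s)=\frac{q\min(s,\bar m)}{ps+q\min(s,\bar m)},\qquad
b(s)=\exp\int_{s_0}^s\frac{\lambda(u)}u\,du,\\
\psi(s)=F\big(T_N\Sigma\Sigma_s^{-1},\ b(s)\Sigma_s\big).
\end{gather*}
The function $\psi$ is continuous and piecewise smooth. Let $\B$ be the set of frequencies at which $\Sigma$ exceeds $s$. Since $\tr\Sigma_s/N\le\min(s,\bar m)$, Lemma \ref{leak} gives
\[
s\,\psi'(s)=\lambda(s)w+\zeta_\B-\xi_\B\ge0.
\]

At $s=s_0$ the second argument of $F$ is scalar. Thus
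\[
\psi(s_0)=\E\log\det(I+ET_N\Sigma E)\ge c(E_NT_N^{1/2},NP).
\]
For large $s$ we have $\psi(s)=F(T_N,b(s)\Sigma)$. This is a rate of the input-erasure channel at power at most $\bar m\,b(\infty)$. Integrating separately below and above $\bar m$,
\[
\log b(\infty)=q\log\frac{\bar m}{s_0}+\log\frac1p.
\]
Hence $\bar m\,b(\infty)=\kappa(q)P$, and \eqref{kappa} follows from \eqref{circ}.

The function $(1+q)^{1+q}/q^q$ increases from $1$ to $4$ on $(0,1)$. The necessity of $\kappa\ge1/p$ follows from \eqref{sharp}.

\subsection*{D. Proof of Proposition \ref{twotap}}

Let $T_\alpha$ be the circulant matrix with symbol $|1+\alpha e^{-j2\pi f}|^2$. We use the run decomposition of \cite{SSPS}. The erasures split $(T_\alpha)_S$ into tri-diagonal blocks. Blocks of length $n$ have density $q^2p^n$ and determinant $\sum_{i=0}^n\alpha^{2i}$. Thus
\[
\tfrac1N\,\E\log\det(T_\alpha)_S\to D(\alpha),
\]
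and consequently $R_{\mathrm{2tap}}\ge p\log P+D(\alpha)$.

Write $T=T_\alpha$, and let $v=P+\tr(T^{-1})/N$, which tends to $P+1/(1-\alpha^2)$. Since $T_S^{-1}\preceq(T^{-1})_S$,
\begin{multline*}
\log\det(I+Q_ST_S)\le\log\det T_S+|S|\log v\\
+\tr\big((T^{-1}+Q)/v-I\big)_S.
\end{multline*}
The last term has nonpositive mean when $\tr Q\le NP$. Therefore
\begin{equation}\label{upper}
\Ci(P)\le p\log\Big(P+\frac1{1-\alpha^2}\Big)+D(\alpha),
\end{equation}
which proves \eqref{sand}.

For the output-erasure channel, take $Q$ proportional to $T_\gamma T_\alpha^{-1}$. The mean of its symbol, before normalization, is
\[
\beta=\int_0^1\Big|1+\frac{(\gamma-\alpha)e^{-j2\pi f}}{1+\alpha e^{-j2\pi f}}\Big|^2df=1+\frac{(\gamma-\alpha)^2}{1-\alpha^2}.
\]
Hence $\Co(P)\ge p\log(P/\beta)+D(\gamma)$. Comparing with \eqref{upper} gives the lower bound $\delta$.

For $\gamma>\alpha$, the first term of the series gives
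\[
D(\gamma)-D(\alpha)\ge q^2p\log\frac{1+\gamma^2}{1+\alpha^2}.
\]
This is of first order in $\gamma-\alpha$, while $\log\beta$ is of second order. So $\delta>0$.

\subsection*{E. Proof of Proposition \ref{counter}}

\emph{A criterion.} Let $R\succ0$. Let $\mu$ be a finite, finitely supported measure on nonnegative diagonal matrices, with the same marginal at every coordinate. Define
\begin{gather*}
Y_A=A(I+ARA)^{-1}A,\qquad\Phi_A=I-(I+ARA)^{-1},\\
U=\int Y_A\,d\mu,\qquad g(R)=\int\log\det(I+ARA)\,d\mu,\\
\mathcal D=\int\tr(U\Phi_A)\,d\mu-\tr(URU).
\end{gather*}
We claim that $\mathcal D<0$ yields the required example.

Take $H=(I+\eta U)^{-1/2}$ and $\rho=\tr R$. Let the law of $A$ be proportional to $\eta\mu$ plus an atom of mass $1/\epsilon$ at $\sqrt\epsilon\,I$. We omit the normalizing constant, which is common to both channels.

For the channel $AH^\dagger$, put $R'=HQH$. The power constraint becomes $\tr((I+\eta U)R')\le\rho$. The function $g$ is concave, with gradient $U$ at $R$. So every rate of this channel is at most
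\begin{equation}\label{cub}
\tr R'+\eta g(R')\le\rho+\eta\,[g(R)-\tr(UR)].
\end{equation}
For the channel $HA$, take $Q=R$. As $\epsilon\to0$, its rate tends to
\begin{multline*}
\tr(H^2R)+\eta\int\log\det(I+H^2ARA)\,d\mu\\
=\rho+\eta\,[g(R)-\tr(UR)]-\eta^2\mathcal D+O(\eta^3).
\end{multline*}
If $\mathcal D<0$, this exceeds \eqref{cub} for small $\eta$, which proves the claim.

\emph{A four-dimensional calculation.} Let
\begin{gather*}
u=\tfrac12(1,1,1,1)^{\mathsf T},\qquad v=\tfrac12(1,-1,1,-1)^{\mathsf T},\\
a=\diag(3,2,1,2),\qquad K=uu^\dagger+k(I-uu^\dagger).
\end{gather*}
Put $Y_*=(I+K)^{-1}$. For $0\preceq K'\preceq K$, define
\[
d(K')=\tr(Y_*aK'a)+\tr(a^2KY_*)-2\operatorname{Re}\tr(Y_*K'a^2).
\]
Take $K'=rr^\dagger$ with $r=u/2+100v$. This is admissible for large $k$, since $r^\dagger K^{-1}r\to1/4$.

As $k\to\infty$, $Y_*\to uu^\dagger/2$. We have $u^\dagger ar=1$, $r^\dagger a^2u=52.25$ and $\tr(a^2KY_*)\le18$. Thus the limit of $d(K')$ is at most $0.5+18-26.125<0$. By continuity, we may fix $k$ and $0\prec K'\prec K$ with $d(K')<0$.

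\emph{The construction.} For small $t>0$, let $(a_l,K_l)$, $l=1,\dots,4$, be the four cyclic shifts of $(ta,K')$. These shifts leave $K$ unchanged.

Let $X\sim\mathcal{CN}(0,K)$, and let $X_l=X+Z_l$. The $Z_l$ are independent Gaussian noises, chosen so that the covariance of $X$ given $X_l$ is $K_l$. Let $R_0\succ0$ be the covariance of $(X,X_1,\dots,X_4)$. Set
\[
R=\Delta R_0\Delta,\qquad\Delta=I_4\oplus\Lambda I_{16}.
\]
For small $\theta>0$, give $\mu$ the following atoms:
\begin{itemize}
\item mass $1$ at $A_*=I_4\oplus0$;
\item mass $\theta$ at each $A_l$, which equals $a_l$ on the coordinates of $X$, the identity on those of $X_l$, and zero elsewhere;
\item mass $1-\theta$ at $0\oplus I_{16}$, and mass $\theta$ at $0\oplus\sigma I_{16}$ for each of the four diagonal entries $\sigma$ of $ta$, counted with multiplicity.
\end{itemize}
All coordinates have the same marginal.

Write $Y_A=\Delta^{-1}\tilde Y_A\Delta^{-1}$. On the support of $A$, the matrix $\tilde Y_A$ is the inverse of the corresponding principal submatrix of $R_0+\Delta^{-2}A^{-2}$. Elsewhere it is zero.

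As $\Lambda\to\infty$, each $\tilde Y_A$ converges and each $\Phi_A$ stays bounded. Hence only the leading $4\times4$ blocks of $\tilde Y_A$, $\Phi_A$ and $\tilde Y_{A'}R_0\tilde Y_A$ contribute to the limit of $\mathcal D$. These blocks vanish when an atom of the third kind is involved.

For $A_*$, the leading blocks of $\tilde Y_A$, $\Phi_A$ and $R_0\tilde Y_A$ are $Y_*$, $KY_*$ and $KY_*$. For $A_l$, the Schur complement formula shows that they tend respectively to
\begin{gather*}
Y_l=(K_l+a_l^{-2})^{-1}=a_l^2+O(t^4),\\
I-(I+a_lK_la_l)^{-1}=a_lK_la_l+O(t^4),\\
K_lY_l=K_la_l^2+O(t^4).
\end{gather*}
The pair $(A_*,A_*)$ contributes zero to $\mathcal D$. Collecting the remaining terms gives
\[
\lim_{\Lambda\to\infty}\mathcal D=4\theta\big(t^2d(K')+O(t^4)\big)+O(\theta^2).
\]
Choosing $t$ small, then $\theta$ small, and then $\Lambda$ large makes $\mathcal D<0$.

\end{document}
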